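\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Forget Fast, Rank Greedily:\\ Sparse Action Discovery When States Depend on the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent with $M$ tools must find the few that affect its reward. If rewards are linear in a $d$-dimensional state and the states are independent, this is a classical testing problem, whose cost per action is of order $\sqrt d$. An agent's state, however, is built from its own earlier actions and rewards. We study action discovery with no assumption on how the states are generated.

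We show that two other exponents then govern the problem. In a log of uniformly random actions, and up to logarithmic factors, discarding even half of the library requires signal energy $d^{2/3}$ per action. The same energy lets a greedy algorithm discard all but $O(d^{4/3}+k)$ irrelevant actions, where $k$ is the sparsity. Discarding all of them requires energy $d$, the cost of estimation.

The algorithm also gives regret $\widetilde O\big(\sqrt{T(Md^{2/3}+d\min\{M,d\})}\big)$ for bounded $k$. This improves polynomially on $\sqrt{MdT}$ for large libraries. We prove that it is minimax optimal for $M\le d^{4/3}$ and within a factor $d^{1/12}$ of optimal otherwise, again up to logarithmic factors.
\end{abstract}

\section{Introduction}

A tool-using language model may have thousands of actions available, of which few matter in a given deployment. Majumdar~\cite{majumdar} models this by giving action $j$ the mean reward $\ip{W^\star_j}{z_t}$, where $z_t\in\mathbb R^d$ is a latent state and only $k$ of the $M$ rows of $W^\star$ are nonzero. The state is meant to summarize the interaction so far. The recovery theorem of \cite{majumdar}, however, assumes independent states. It also assumes that each relevant action is sampled about $d\log M$ times, which takes about $Md\log M$ rounds of uniform sampling.

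Independence matters here. When the states do not react to the rewards, deciding whether a row is zero costs order $\sqrt d$, while estimating it costs order $d$ \cite{baraud,itv}. Kong, Valiant and Brunskill~\cite{kvb} use this gap to estimate the optimal value of a bandit with independent Gaussian states. When the states depend on the past, the standard tool is the self-normalized confidence set \cite{aps}, which costs order $d$. Adaptive designs are known to obstruct inference on linear functionals \cite{deshpande,lattimore}. We ask whether discovery remains cheaper than estimation under such designs.

The answer depends on how much of the library must be discarded. Let $\En^\star(m)$ be the signal energy $\sum_t\ip{W^\star_j}{z_t}^2$ that guarantees a place for action $j$ on a shortlist, when the shortlist is computed from a uniformly randomized log and may contain at most $m$ irrelevant actions. For large $d$ and $T\ge Md^2$, our main result is
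\begin{equation}\label{eq:main}
\En^\star(m)=
\begin{cases}
\widetilde\Theta(Md^{2/3}), & \max\{d^{4/3},4k\}\le m\le M/2-1,\\[2pt]
\widetilde\Theta(Md), & 0\le m\le\min\{d/500,\,M/2\}-1.
\end{cases}
\end{equation}
A tilde hides powers of $\log(MTd)$. A large library thus helps the learner: one sequence of states can conceal a relevant action perfectly among order $d$ candidates, but not among many more than $d^{4/3}$.

The same question arises for regret. The bounds we know for arbitrary states are $\widetilde O(d\sqrt{MT})$, from one confidence set per action \cite{aps}, and $\widetilde O(\sqrt{kMdT})$, from SquareCB with a sparse regression oracle \cite{fr}. For states fixed in advance, $\widetilde O(\sqrt{MdT})$ is attainable without sparsity \cite{chu}. None of these bounds falls below $\sqrt{MdT}$, even when $k=1$.

We make the following contributions.
\begin{itemize}
\item We give an efficient greedy algorithm that attains both rates in \eqref{eq:main} for every state process (Theorem~\ref{thm:sieve}).
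\item We prove the matching lower bounds (Theorems~\ref{thm:twothirds} and~\ref{thm:hide}).
\item We show that $d^{2/3}$ is also the rate for testing whether $d$ data streams all have mean zero, when they are sampled by an unknown adaptive rule (Theorems~\ref{thm:special} and~\ref{thm:twothirds}).
\item We obtain regret below $\sqrt{MdT}$ from action sparsity, and determine the minimax regret for bounded $k$ and $M\le d^{4/3}$ (Theorems~\ref{thm:regret} and~\ref{thm:hide}).
\end{itemize}

Several ingredients are borrowed. Our test statistic is a betting score \cite{shafer}, and its residual recursion resembles the online decorrelation of \cite{deshpande}. Repeated halving is standard in sequential search \cite{karnin,malloy}. Our matrix potential is a distance to a cone, as in approachability \cite{blackwell}. The passage to regret uses inverse-gap weighting \cite{abe,fr}. The new elements are a bound on how many fast forecasters one state sequence can mislead at once, and two state processes that remove the evidence for an action while keeping its signal.

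\subsection{Interpretation in Agentic LLM Systems}

\paragraph{Latent state.} Tool outputs and feedback enter the context from which the next state is computed. The state may therefore depend on earlier rewards and on the true behavior of the tools. We allow both.

\paragraph{Actions and pruning.} Uniform logging corresponds to an evaluation in which tools are called at random. The shortlist is the library kept afterwards, and $m$ counts the useless tools that remain in it.

\section{Problem Formulation}

\subsection{Latent State and Reward Model}

In round $t=1,\dots,T$ the learner sees a state $z_t\in\mathbb R^d$, plays an action $a_t\in\{1,\dots,M\}$, and receives a reward $r_t$. Write $f_{t,j}=\ip{W^\star_j}{z_t}$.

\begin{assumption}[Linear rewards]\label{as:linear}
We have $\|z_t\|\le1$, $\|W^\star_j\|\le1$ and $|r_t|\le1$. Given the past, $z_t$, and the learner's random choices in round $t$, the mean of $r_t$ is $f_{t,a_t}$.
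\end{assumption}

\begin{assumption}[Row sparsity]\label{as:sparse}
The set $S^\star=\{j:W^\star_j\neq0\}$ of \emph{relevant} actions has at most $k$ elements, where $k\ge1$ is known.
\end{assumption}

An \emph{environment} consists of $W^\star$ and any randomized rule for generating states and rewards under these assumptions. The rule is unknown to the learner. It may use $W^\star$ and the whole history, but it must produce $z_t$ before $a_t$ is drawn. We write $\E_t$ for expectation given the past and $z_t$.

\subsection{Data Collection Model and Objective}

Under \emph{uniform logging}, each $a_t$ is uniform given the past and $z_t$. Arbitrary states may avoid the direction of $W^\star_j$ entirely, so a lower bound on $\|W^\star_j\|$ is of no use. We measure signal strength by the \emph{energy}
\[
\En_j(s,t)=\sum_{s<\tau\le t}f_{\tau,j}^2,\qquad \En_j(t)=\En_j(0,t).
\]
If the root-mean-square of $f_{t,j}$ is $b$, then $\En_j(T)=Tb^2$. An energy threshold $\En$ is thus a sample size $\En/b^2$.

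A procedure that maps the log to a set $\widehat S$ is \emph{$(m,\En)$-reliable} if, in every environment and with probability at least $2/3$,
\[
|\widehat S\setminus S^\star|\le m\qquad\text{and}\qquad \{j:\En_j(T)\ge\En\}\subseteq\widehat S.
\]
Let $\En^\star(m)$ be the infimum of those $\En$ for which such a procedure exists. The case $m=0$ is exact recovery.

When the learner chooses its own actions, we consider the regret
\[
R_T=\E\sum_{t=1}^T\Big(\max_j f_{t,j}-f_{t,a_t}\Big).
\]
Throughout, $c$, $C$ and $d_0$ denote positive universal constants.

\section{The Greedy Sieve}

\subsection{Motivation}

To test an action, we forecast its reward and bet on the forecast. If the action is irrelevant, the winnings form a martingale for any state process. The difficulty is to guarantee winnings when it is relevant.

We use a least-squares recursion whose step is enlarged by a gain $K$, so that it forgets quickly. The winnings then fluctuate by about $\sqrt{Kd}$. They track the energy of the sampled rounds, up to a term $\Phi/K$, where $\Phi$ is an observable residual. We will show that $\Phi$ is of order $d$ for most actions in a long list. Balancing $\sqrt{Kd}$ against $d/K$ gives $K\asymp d^{1/3}$ and the rate $d^{2/3}$. Actions with a large residual cannot be cleared in this way, so we pass them to a shorter list and repeat.

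\subsection{Algorithm}

Fix $\delta\in(0,1/2]$ and a gain $K\ge256$. Put
\[
\iota=10\log(2MTd/\delta),\qquad \zeta=4\iota^2\sqrt{Kd},\qquad J=\lceil\log_2M\rceil,\qquad m_\ell=2^{J-\ell}.
\]
The algorithm keeps a set of \emph{confirmed} actions, initially empty. It also keeps lists $L_0\supseteq\dots\supseteq L_J\supseteq L_{J+1}=\emptyset$ with $|L_\ell|\le m_\ell$, where $L_0$ holds all unconfirmed actions. In each round, each member of $L_\ell$ is \emph{sampled for level $\ell$} with probability $p_\ell$, in one of two ways.
\begin{itemize}
\item \emph{Uniform logging.} The logged action is sampled for every level that contains it. Here $p_\ell=1/M$.
\item \emph{Stratified sampling.} Draw a level $\ell\le J$ uniformly, then one of its $m_\ell$ positions uniformly. The action in that position is played and sampled for that level. If the position is empty, play any unconfirmed action (any action if none remains) and ignore the result. Here $p_\ell=1/((J+1)m_\ell)$.
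\end{itemize}
Each $j\in L_\ell$ has a \emph{tracker} $(u,Z)\in\mathbb R^d\times\mathbb R$ for that level, set to zero whenever $j$ enters $L_\ell$. The initial lists come from step 3 below, with ties broken arbitrarily.

\medskip
\noindent\textbf{Algorithm: Greedy Sieve, round $t$}
\begin{enumerate}
\item \emph{Update.} For each level $\ell$ and each $j\in L_\ell$, let $\xi_t=r_t$ if $j$ is sampled for level $\ell$, and $\xi_t=0$ otherwise. With $p=p_\ell$, set
\begin{gather*}
V_t=2KI+p\sum_{s=1}^tz_sz_s^\top,\qquad y_t=Kz_t^\top V_t^{-1}u_{t-1},\\
u_t=u_{t-1}+(\xi_t-py_t)z_t,\qquad Z_t=Z_{t-1}+\xi_ty_t,\qquad \Phi_t=Ku_t^\top V_t^{-1}u_t.
\end{gather*}
\item \emph{Confirmation.} Confirm every action that has a tracker with $Z_t\ge\zeta$, and remove it from all lists.
\item \emph{Selection.} For $\ell=0,\dots,J-1$ in turn, let $L_{\ell+1}$ consist of the $m_{\ell+1}$ members of $L_\ell$ with the largest level-$\ell$ value of $\Phi_t$, or of all members if there are fewer.
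\end{enumerate}

\subsection{Computational Considerations}

There are at most $4M$ trackers, and those of one level share $V_t$. With rank-one updates, a round costs $O(Md+d^2\log(2M))$ arithmetic operations. The sieve uses neither $k$ nor the noise variances.

\section{Theoretical Guarantees}

We first analyze one tracker, then all trackers of one level together. The three theorems of this section follow from these bounds.

\subsection{Auxiliary bounds}

We use Freedman's inequality \cite{freedman} in the following form. Let $X_t$ be martingale differences with $|X_t|\le b$ and $\sum_t\E_tX_t^2\le v$. With probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:freedman}
\Big|\sum_{s\le t}X_s\Big|\le\sqrt{2v\iota}+b\iota\qquad\text{for all }t.
\end{equation}
In particular, if $0\le Y_t\le b$ and $\sum_t\E_tY_t\le v$, then $\sum_tY_t\le2v+2b\iota$ with the same probability. Each theorem below uses at most $20M^2Td$ events whose failure probability is at most $2e^{-\iota}$. Their intersection, the \emph{good event}, has probability at least $1-\delta$. Note that $\iota\ge\max\{12,J+1\}$.

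For a tracker at a level with sampling probability $p$, define
\[
x_t=\sqrt K\,V_t^{-1/2}z_t,\qquad h_t=\sqrt K\,V_t^{-1/2}u_t,\qquad A_t=(I-px_tx_t^\top)V_t^{-1/2}V_{t-1}^{1/2}.
\]
Then $\Phi_t=\|h_t\|^2$ and $\|x_t\|^2\le1/2$. Since $V_{t-1}\preceq V_t$,
\begin{equation}\label{eq:dynamics}
h_t=A_th_{t-1}+\xi_tx_t,\qquad A_tA_t^\top+px_tx_t^\top\preceq I.
\end{equation}
Summing the inequality $pz_t^\top V_t^{-1}z_t\le\log\det V_t-\log\det V_{t-1}$ gives
\begin{equation}\label{eq:elliptic}
p\sum_{t\le T}\|x_t\|^2\le Kd\iota.
\end{equation}
Finally, $\ip{W^\star_j}{u_t}=K^{-1/2}\ip{V_t^{1/2}W^\star_j}{h_t}$ and $\|V_t^{1/2}W^\star_j\|^2\le2K+p\En_j(t)$. Hence
\begin{equation}\label{eq:bias}
\ip{W^\star_j}{u_t}\le\sqrt{\big(2+p\En_j(t)/K\big)\Phi_t}.
\end{equation}

\begin{lemma}[One tracker]\label{lem:one}
On the good event, no irrelevant action is confirmed. Moreover, suppose that a tracker of action $j$ runs in rounds $s+1,\dots,t$, starting from zero, and that $j$ is unconfirmed after round $t$. Then
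\[
\Phi_t\le B:=Kd\iota^2\qquad\text{and}\qquad p\,\En_j(s,t)\le4\zeta+2\ip{W^\star_j}{u_t}.
\]
\end{lemma}

\begin{proof}
Fix the level, the action and the starting time. Sums run over the rounds in which this tracker is active, and $f_t=f_{t,j}$. We have $\E_t\xi_t=pf_t$, $\E_t\xi_t^2\le p$ and $|\xi_t|\le1$.

Put $\tilde h=V_t^{-1/2}V_{t-1}^{1/2}h_{t-1}$. Then $\|\tilde h\|^2\le\Phi_{t-1}$, $y_t=\ip{x_t}{\tilde h}$ and $h_t=\tilde h+(\xi_t-py_t)x_t$. Therefore
\begin{align*}
\Phi_t&\le\Phi_{t-1}+2(\xi_t-py_t)y_t+\|x_t\|^2(\xi_t-py_t)^2\\
&\le\Phi_{t-1}+2\xi_ty_t-py_t^2+2\|x_t\|^2\xi_t^2.
\end{align*}
By \eqref{eq:elliptic} and Freedman's inequality, $\sum\|x_\tau\|^2\xi_\tau^2\le3Kd\iota$. Since $K\ge256$ and $\iota\ge12$, it follows that
\begin{equation}\label{eq:budget}
\Phi_t+p\sum_{\tau\le t}y_\tau^2\le2Z_t+6Kd\iota\le B\qquad\text{whenever }Z_t<\zeta.
\end{equation}

If the tracker is active in round $t$, then $Z_{t-1}<\zeta$ and $y_t^2\le\Phi_{t-1}$. So \eqref{eq:budget} gives $|y_t|\le\sqrt B$ and $p\sum_{\tau\le t}y_\tau^2\le B$. Both conditions are predictable. Apply \eqref{eq:freedman} to $(\xi_t-pf_t)y_t$, stopped before either condition fails. This gives
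\begin{equation}\label{eq:score}
\Big|Z_t-p\sum_{\tau\le t}f_\tau y_\tau\Big|\le3\iota\sqrt B=\tfrac34\zeta.
\end{equation}
An irrelevant action has $f_\tau=0$ for all $\tau$, so it is never confirmed.

For the last claim, $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives $\E_te^{-f_t\xi_t/2}\le e^{-pf_t^2/4}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\iota}$ and for all $t$,
\[
\tfrac12p\,\En_j(s,t)-2\iota\le\sum_{\tau\le t}f_\tau\xi_\tau=\ip{W^\star_j}{u_t}+p\sum_{\tau\le t}f_\tau y_\tau.
\]
If $Z_t<\zeta$, the last term is at most $\frac74\zeta$ by \eqref{eq:score}. The claim follows because $2\iota\le\zeta/4$.
\end{proof}

Lemma~\ref{lem:one} allows each residual to be of order $Kd$. The next lemma is the main step. It shows that in a long list the average residual is only of order $d$, because all trackers of a level are contracted by the same matrices $A_t$.

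\begin{lemma}[One level]\label{lem:crowd}
On the good event, after every round and at every level $\ell$,
\[
\sum_{j\in L_\ell\setminus S^\star}\Phi_{t,j}\le2m_\ell d+500\,\iota^3Kd^2.
\]
\end{lemma}

\begin{proof}
Write $m=m_\ell$. Let $G_t=\sum_jh_{t,j}h_{t,j}^\top$, where the sum runs over the irrelevant members of $L_\ell$ after round $t$. We must bound $\tr G_t$. Define
\[
\psi_t=\|(G_t-mI)_+\|_F=\min\{\|X\|_F:X\succeq G_t-mI\},
\]
where $(\cdot)_+$ is the positive part of a symmetric matrix. Then $\psi_0=0$ and $\tr G_t\le md+\sqrt d\,\psi_t$.

For the irrelevant members present during round $t$, put $g_j=A_th_{t-1,j}$ and
\[
F_t=\sum_j\big[\xi_{t,j}(g_jx_t^\top+x_tg_j^\top)+\xi_{t,j}^2x_tx_t^\top\big],\qquad D_t=F_t-\E_tF_t.
\]
New members start at zero, and departures remove positive semidefinite terms. Hence $G_t\preceq A_tG_{t-1}A_t^\top+F_t$. These actions are irrelevant, so $\E_tF_t\preceq mp\,x_tx_t^\top$. By \eqref{eq:dynamics},
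\[
G_t-mI\preceq U_t+D_t,\qquad U_t:=A_t(G_{t-1}-mI)_+A_t^\top.
\]
The matrix $U_t$ is predictable and $\|U_t\|_F\le\psi_{t-1}$. Therefore
\begin{equation}\label{eq:psi}
\psi_t^2\le\psi_{t-1}^2+2\ip{U_t}{D_t}+\|D_t\|_F^2.
\end{equation}

Set $b=\sqrt d\,(m+500\iota^3Kd)$, $\Gamma=md+\sqrt d\,b$ and $v=10\Gamma Kd\iota$. Stop after the first round with $\psi_t>b$. Up to and including that round, $\tr G_{t-1}\le\Gamma$. At most one $\xi_{t,j}$ is nonzero, so $\|D_t\|_F\le6\sqrt\Gamma\le\sqrt v$ and
\[
\E_t\|D_t\|_F^2\le p\|x_t\|^2\sum_j(2\|g_j\|+1)^2\le10\Gamma p\|x_t\|^2.
\]
By \eqref{eq:elliptic}, these conditional moments sum to at most $v$. Two applications of Freedman's inequality give $\sum\ip{U_t}{D_t}\le2\iota b\sqrt v$ and $\sum\|D_t\|_F^2\le3\iota v$.

Since $\Gamma\le2\sqrt d\,b$, we have $25\iota^2v\le b^2$. Summing \eqref{eq:psi} now gives $\psi_t^2\le4\iota b\sqrt v+3\iota v<b^2$. So the process is never stopped, and $\tr G_t\le\Gamma$ for all $t$.
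\end{proof}

\subsection{Discovery with arbitrary states}

\begin{theorem}[Guarantee for the Greedy Sieve]\label{thm:sieve}
Run the sieve with $K=256\,d^{1/3}$ in any environment. With probability at least $1-\delta$, no irrelevant action is confirmed, and after every round $t$ every unconfirmed action $j$ satisfies the following.
\begin{enumerate}
\item[(a)] Under uniform logging, $\En_j(t)\le C\iota^5Md$. If also $j\notin L_{\ell+1}$ and $m_\ell\ge4k$, then
\[
\En_j(t)\le C\iota^5M\big(d^{2/3}+d^2/m_\ell\big).
\]
\item[(b)] Under stratified sampling, $\En_j(t)\le C\iota^6\big(Md^{2/3}+d\min\{M,d\}+kd\big)$.
\end{enumerate}
In particular, the upper bounds in \eqref{eq:main} hold.
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:sieve}}

\paragraph{Step 1: An action that is not selected has a small residual.}
Work on the good event. Suppose that $j\in L_i\setminus L_{i+1}$ after some round, and that $m_i\ge4k$. Then $m_i/2$ members of $L_i$ have a residual at least as large as that of $j$. At least $m_i/4$ of them are irrelevant. By Lemmas~\ref{lem:one} and~\ref{lem:crowd}, the level-$i$ residual of $j$ is at most
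\[
\theta_i=\min\{B,\ 8d+2000\,\iota^3Kd^2/m_i\}.
\]
When $m_i<4k$, the same conclusion holds with $\theta_i=B$.

\paragraph{Step 2: Dividing time among the levels.}
Let $q$ be the deepest level that contains $j$ after round $t$. For $i\le q$, let $s_i$ be the round after which $j$ last entered $L_i$. The lists are nested, so $0=s_0\le\dots\le s_q\le t$. Put $s_{q+1}=t+1$ and $\En=\En_j(t)$.

If $s_i<s_{i+1}$, then $j\in L_i\setminus L_{i+1}$ after round $s_{i+1}-1$. Lemma~\ref{lem:one}, \eqref{eq:bias} and Step 1 give
\[
p_i\,\En_j(s_i,s_{i+1}-1)\le4\zeta+2\sqrt{(2+p_i\En/K)\theta_i}\le7\zeta+2\sqrt{p_i\En\theta_i/K},
\]
where we used $\sqrt{\theta_i}\le\zeta$. These intervals cover all rounds up to $t$ except $s_1,\dots,s_q$, each of which contributes at most $1$. There are at most $\iota$ levels, so
\[
\En\le8\iota\max_{i\le q}\frac{\zeta}{p_i}+2\iota\sqrt{\En\,\max_{i\le q}\frac{\theta_i}{Kp_i}},
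\qquad\text{and hence}\qquad
\En\le C\iota^2\max_{i\le q}\frac{\zeta+\theta_i/K}{p_i}.
\]

\paragraph{Step 3: Substitution.}
We have $\zeta=64\iota^2d^{2/3}$ and $\theta_i/K\le\iota^2d$. If $m_i\ge4k$, we also have $\theta_i/K\le C\iota^3(d^{2/3}+d^2/m_i)$. Part (a) follows from $p_i=1/M$, since $j\notin L_{\ell+1}$ forces $q\le\ell$. Part (b) follows from $1/p_i\le\iota m_i$ and $m_i\le2M$.

For \eqref{eq:main}, take $\delta=1/3$. The confirmed set attains the second rate. For the first, choose $\ell$ with $m_\ell/2\le m<m_\ell$, and output the confirmed set together with $L_{\ell+1}$.\hfill$\square$

\subsection{Exact recovery for two classes of states}

Call the states \emph{categorical} if $z_t\in\{e_1,\dots,e_d\}$ for all $t$. They may still depend on the past in any way.

\begin{theorem}[Fixed states and categorical states]\label{thm:special}
Run level $0$ alone under uniform logging. With probability at least $1-\delta$, no irrelevant action is confirmed, and after every round $t$ every unconfirmed action $j$ satisfies:
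\begin{enumerate}
\item[(a)] $\En_j(t)\le C\iota^2M\sqrt d$, if the states are fixed in advance and $K=256$;
\item[(b)] $\En_j(t)\le C\iota^2Md^{2/3}$, if the states are categorical and $K=256\,d^{1/3}$.
\end{enumerate}
\end{theorem}

Part (a) is the classical rate, included for comparison.

\subsubsection*{Proof of Theorem~\ref{thm:special}}

\paragraph{Step 1: Unrolling the recursion.}
Fix a relevant action $j$ and put $E=p\En_j(t)$. By \eqref{eq:dynamics}, $h_t=\sum_{s\le t}\xi_sg_{s,t}$ with $g_{s,t}=A_t\cdots A_{s+1}x_s$. Also $\|g_{s,t}\|\le1$, and $p\sum_sg_{s,t}g_{s,t}^\top\preceq I$ by induction on $t$.

\paragraph{Step 2: Fixed states.}
The vectors $g_{s,t}$ are deterministic, and so is the unit vector $w$ along $V_t^{1/2}W^\star_j$. Split $\xi_s$ into $pf_{s,j}$ and a martingale difference. Cauchy--Schwarz and \eqref{eq:freedman} give $\ip{w}{h_t}\le\sqrt E+3\iota$.

\paragraph{Step 3: Categorical states.}
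Here $V_t$ is diagonal, and coordinate $i$ of $h_t$ changes only when $z_t=e_i$. After the $n$-th such round it equals $\sum_{\nu\le n}\gamma_{\nu,n}\xi_{(\nu)}$, where $\xi_{(\nu)}$ comes from the $\nu$-th such round. The coefficients are deterministic, with $|\gamma_{\nu,n}|\le1$ and $p\sum_\nu\gamma_{\nu,n}^2\le1$.

The indicator that a given round is the $\nu$-th visit is predictable. So the argument of Step 2 applies to each pair $(i,n)$. It gives $|(h_t)_i|\le\sqrt{E_i}+3\iota$, where $E_i$ is the part of $E$ from rounds with state $e_i$. Thus $\|h_t\|\le\sqrt E+3\iota\sqrt d$.

\paragraph{Step 4: Conclusion.}
Let $d'=1$ in case (a) and $d'=d$ in case (b). Lemma~\ref{lem:one} and the relations preceding \eqref{eq:bias} give
\[
E\le4\zeta+2\sqrt{2+E/K}\,\big(\sqrt E+3\iota\sqrt{d'}\big).
\]
Since $K\ge256$, this implies $E\le C\iota^2(\sqrt{Kd}+d'/K)$.\hfill$\square$

\subsection{From discovery to decisions}

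\begin{theorem}[Regret]\label{thm:regret}
For $k<M$ and $T\ge2$, there is a polynomial-time learner that satisfies, in every environment,
\[
R_T\le C\log^3(MTd)\sqrt{kT\big(Md^{2/3}+d\min\{M,d\}+kd\big)}.
\]
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:regret}}

\paragraph{Step 1: The learner.}
The \emph{options} in a round are the confirmed actions and an exploration option, labeled $0$. Exploration runs one round of the sieve with stratified sampling and $\delta=1/T$. In other rounds the sieve is paused, which is the same as giving it the state $0$. Let $H$ be the bound in Theorem~\ref{thm:sieve}(b).

For each confirmed action, run the Vovk--Azoury--Warmuth forecaster, clipped to $[-1,1]$, on the rounds in which that option is chosen. Its total squared loss exceeds that of any vector in the unit ball by at most $1+d\log(1+T)$ \cite[Theorem 11.8]{cbl}. Denote the current forecast by $\hat v_j$. Put $\hat v_0=0$ and $\hat v_\star=\max_o\hat v_o$.

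Fix $\epsilon>0$, and use weights $w_0=\epsilon$ and $w_j=\epsilon/k$. Choose option $o$ with probability
\[
q_o=\frac{w_o}{\lambda+\hat v_\star-\hat v_o},
\]
where $\lambda\in(0,\sum_ow_o]$ makes the probabilities sum to one.

\paragraph{Step 2: One round.}
Consider the rounds up to and including the first one after which the conclusion of Theorem~\ref{thm:sieve} fails. Later rounds contribute at most $2T\delta=2$ to $R_T$. In the rounds considered, all confirmed actions are relevant, so $\sum_ow_o\le2\epsilon$.

Let $v_j=f_{t,j}$ for confirmed $j$, and let $v_0$ be the largest $|f_{t,j}|$ over unconfirmed $j$. Put $\varepsilon_o=v_o-\hat v_o$, and let $o'$ maximize $v_o$. The best action earns at most $v_{o'}$, and exploration earns at least $-v_0$. So the expected regret of the round is at most
\[
\sum_oq_o(\hat v_\star-\hat v_o)-\sum_oq_o\varepsilon_o+\Big(\varepsilon_{o'}+\lambda-\frac{w_{o'}}{q_{o'}}\Big)+2q_0\varepsilon_0.
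\]
The first sum is at most $\sum_ow_o$. For the other terms, use
\[
-q_o\varepsilon_o\le\frac{w_o}2+\frac{q_o\varepsilon_o^2}{2w_o},\qquad
\varepsilon_{o'}-\frac{w_{o'}}{q_{o'}}\le\frac{q_{o'}\varepsilon_{o'}^2}{4w_{o'}},\qquad
2q_0\varepsilon_0\le w_0+\frac{q_0\varepsilon_0^2}{w_0}.
\]
The total is at most $7\epsilon+2\sum_oq_o\varepsilon_o^2/w_o$.

\paragraph{Step 3: Summation.}
By Theorem~\ref{thm:sieve}(b), the sum of $\varepsilon_0^2$ over the exploration rounds considered is at most $k(H+1)$. For each $j\in S^\star$, taking expectations in the forecaster's guarantee gives $\E\sum_tq_j\varepsilon_j^2\le1+d\log(1+T)$. Therefore
\[
R_T\le2+7\epsilon T+\frac2\epsilon\Big[k(H+1)+k^2\big(1+d\log(1+T)\big)\Big].
\]
Optimizing $\epsilon$ proves the theorem.\hfill$\square$

\paragraph{Remark.}
Suppose that $k=1$ and the states are fixed in advance. Use level $0$ alone, with $p=1/M$ and $K=256$. Every round explores until the relevant action is confirmed, so Theorem~\ref{thm:special}(a) supplies $H=\widetilde O(M\sqrt d)$. The same proof gives $R_T=\widetilde O\big(\sqrt{T(M\sqrt d+d)}\big)$.

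\section{Necessity Results and Lower Bounds}

Throughout this section, $d\ge d_0$ and $T\ge Md^2$. All hard instances have rewards in $\{-1,1\}$ and one relevant action $j$. Its row is $W^\star_j=\Delta\sigma$, with $\sigma$ uniform on $\{-1,1\}^d$. Every choice of $\Delta$ below satisfies $d\Delta^2\le1/4$.

\subsection{The exponent \texorpdfstring{$2/3$}{2/3} is necessary}

The first environment repeats one state for a while and then abandons it. It times the departure so that, as long as it stays, the sign of the current coordinate keeps returning to a fair coin under the posterior.

\begin{theorem}[Lower bound for discarding half of the library]\label{thm:twothirds}
If $m\le M/2-1$, then $\En^\star(m)\ge cM(d/\log d)^{2/3}$, even for categorical states. The same holds for $M=1$ and $m=0$.
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:twothirds}}

\paragraph{Step 1: Construction.}
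For a small constant $c$, set
\[
E=c\Big(\frac d{\log d}\Big)^{2/3},\qquad \Delta^2=\frac{ME}T,\qquad n=\lceil800E^2\rceil,\qquad N=\lceil T/n\rceil,\qquad \rho^2=\frac{N\Delta^2}M.
\]
Then $M\le N\le2T/n$, so $\Delta^2\le\rho^2\le2E/n\le1$. Generate $n$ blocks of $N$ rounds, and let the log consist of the first $T$ rounds. The state is constant within each block, starting from $e_1$. Thus $\En_j(T)=ME$.

Put $\xi_t=r_t\mathbf 1\{a_t=j\}$. Let $Q_0$ be the law of a block with uniform actions and fair rewards. Relative to $Q_0$, a block with state $e_i$ has density $\Lambda^{\sigma_i}$, where
\[
\Lambda^\pm=\prod_{t\in\text{block}}(1\pm\Delta\xi_t).
\]
Put $\bar\Lambda=(\Lambda^++\Lambda^-)/2$, $x=\log(200n)$ and $\eta=8\rho x$. For $d\ge d_0$ we have $\eta<1$. At the end of the block, the environment \emph{stays} at $e_i$ with probability
\[
\frac{\min\{\Lambda^+,\ \Lambda^-,\ (1-\eta)\bar\Lambda\}}{\Lambda^{\sigma_i}}.
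\]
Otherwise it \emph{moves} to $e_{\min\{i+1,d\}}$. The log is a function of the block data and these decisions.

\paragraph{Step 2: Staying erases the evidence.}
The joint likelihood of a block and the decision to stay is the numerator above, which does not depend on $\sigma_i$. A move exposes a fresh sign. By induction, until the $d$-th move, the current sign is uniform given the past at the start of every block.

After averaging over $\sigma$, each such block therefore has density $\bar\Lambda$, independently of the past. It is followed by a move with probability $\max\{\eta,|\mu|\}$, where
\[
\mu=\frac{\Lambda^+-\Lambda^-}{\Lambda^++\Lambda^-}=\tanh\Big(\operatorname{artanh}(\Delta)\sum_{t\in\text{block}}\xi_t\Big).
\]

\paragraph{Step 3: The moves reveal little.}
Given the sign, $\sum\xi_t$ has mean $\pm N\Delta/M$ and variance at most $N/M$. By Bernstein's inequality, with probability at least $1-2e^{-x}=1-1/(100n)$,
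\[
|\mu|\le2\Delta\Big|\sum\xi_t\Big|\le2\big(\rho^2+\rho\sqrt{2x}+2\Delta x\big)\le\eta.
\]
Let $P'_j$ be the law of $n$ independent blocks with density $\bar\Lambda$, each followed by an independent move with probability $\eta$. Its expected number of moves is
\[
n\eta\le8x\sqrt{2En}\le CE^{3/2}\log d\le d/100
\]
when $c$ is small. Couple the true process with $P'_j$ until $|\mu|>\eta$ or the $d$-th move occurs. This shows that their total variation distance is at most $0.02$.

\paragraph{Step 4: The blocks reveal little.}
Define $Q$ in the same way as $P'_j$, but with blocks drawn from $Q_0$. It does not depend on $j$, and it is the law of an environment with $W^\star=0$. For one block,
\[
\E_{Q_0}\bar\Lambda^2-1=\tfrac12(1+\Delta^2/M)^N+\tfrac12(1-\Delta^2/M)^N-1\le\cosh(\rho^2)-1\le\rho^4.
\]
Hence $\KL(P'_j\|Q)\le n\rho^4\le4E^2/n\le1/200$. By Pinsker's inequality and Step 3, the true law is within $0.07$ of $Q$ in total variation.

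\paragraph{Step 5: Conclusion.}
An $(m,ME)$-reliable procedure must have $j\in\widehat S$ and $|\widehat S|\le M/2$ with probability at least $2/3$. Averaging over $j$ gives an action for which this event has $Q$-probability at most $1/2$. For that action and some $\sigma$, its true probability is at most $0.57$, a contradiction.

If $M=1$ and $m=0$, reliability forces $Q(1\in\widehat S)\le1/3$, and the same comparison applies.\hfill$\square$

\subsection{Perfect concealment among \texorpdfstring{$\Omega(d)$}{order d} actions}

The second environment keeps each state orthogonal to what the learner has found out. Its state rule uses only the observed history and may be announced in advance.

\begin{theorem}[Lower bounds for exact recovery and regret]\label{thm:hide}
Let $M\ge2$.
\begin{enumerate}
\item[(a)] If $m\le\min\{d/500,M/2\}-1$, then $\En^\star(m)\ge cMd$.
\item[(b)] Every learner has $R_T\ge c\sqrt{Td\min\{M,d\}/\log T}$ in some environment.
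\item[(c)] If $M\ge5000$, every learner has $R_T\ge c\sqrt{TM\sqrt d/\log T}$ in some environment with independent states.
\end{enumerate}
\end{theorem}

Part (c) is a regret analogue of the lower bound for value estimation in \cite{kvb}.

\subsubsection*{Proof of Theorem~\ref{thm:hide}}

\paragraph{Step 1: Construction.}
Let $n=\min\{M,\lfloor d/200\rfloor\}$. For any history and any action $i$, define
\[
\Lambda_{i,t}(\sigma)=\prod_{s\le t:\,a_s=i}\big(1+\Delta r_s\ip{\sigma}{z_s}\big).
\]
Let $\Pi_t$ be the orthogonal projector onto the span of the vectors $\E_\sigma[\sigma\Lambda_{i,t-1}(\sigma)]$ for $i\le n$. Here $\E_\sigma$ averages over $\sigma$ with the history held fixed. Draw $z_t$ uniformly from the unit sphere of $\ker\Pi_t$.

Fix a learner. Let $Q$ be the law of the history when all rewards are fair. If $W^\star_j=\Delta\sigma$, the history has density $\Lambda_{j,T}(\sigma)$ relative to $Q$. Let $P_j$ be the average of these laws over $\sigma$.

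For $j\le n$, the choice of $z_t$ gives $\E_\sigma\Lambda_{j,t}=\E_\sigma\Lambda_{j,t-1}=\dots=1$. Hence
\begin{equation}\label{eq:equal}
P_j=Q\qquad\text{for all }j\le n.
\end{equation}

\paragraph{Step 2: The signal survives.}
Let $\mathcal I$ be the mutual information between $\sigma$ and the history. A sign with mean $f$ has divergence at most $f^2$ from a fair sign. By the chain rule,
\begin{equation}\label{eq:info}
\mathcal I\le\E\sum_t\mathbf 1\{a_t=j\}f_{t,j}^2.
\end{equation}
For a fixed projector $\Pi$ of rank at most $n$ and a standard Gaussian vector $g$,
\[
\E e^{\|\Pi\sigma\|^2/4}=\E e^{\ip{\Pi g}{\sigma}/\sqrt2}\le\E e^{\|\Pi g\|^2/4}\le2^{n/2}.
\]
The variational formula for relative entropy then gives $\E\|\Pi_t\sigma\|^2\le4\mathcal I+2n$. Thus
\begin{equation}\label{eq:survive}
\mathcal I\le d/400\quad\Longrightarrow\quad\E\|\Pi_t\sigma\|^2\le d/50\quad\text{for all }t.
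\end{equation}

\paragraph{Step 3: Proof of (a).}
Take $\Delta^2=Md/(800T)$. Given $\sigma$ and the earlier rounds, $f_{t,j}^2$ has mean between $\Delta^2(1-\|\Pi_t\sigma\|^2/d)$ and $2\Delta^2$. Its second moment is at most $12\Delta^4$. Under uniform logging, \eqref{eq:info} gives $\mathcal I\le2T\Delta^2/M=d/400$.

By \eqref{eq:survive} and Markov's inequality, these conditional means sum to at least $T\Delta^2/2$ with probability at least $0.96$. By Chebyshev's inequality, $\En_j(T)$ differs from their sum by more than $T\Delta^2/4$ with probability at most $192/T\le0.01$. So $\En_j(T)\ge Md/3200$ with probability at least $0.95$.

On that event, success requires $j\in\widehat S$ and $|\widehat S|\le m+1\le n/2$. By \eqref{eq:equal}, this has probability at most $1/2$ for some $j\le n$. The probability of success is therefore at most $0.55$.

\paragraph{Step 4: Proof of (b).}
Put $\kappa=12\log T$. The sphere from which $z_t$ is drawn spans at least $d/2$ dimensions. So for any fixed $v$, the event $\ip{v}{z_t}^2>\kappa\|v\|^2/d$ has conditional probability at most $2e^{-\kappa/4}=2T^{-3}$. Consequently, if $\|v_t\|\le1$ and $v_t$ is determined by $\sigma$ and the earlier rounds, then
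\begin{equation}\label{eq:select}
\E\sum_t\mathbf 1\{a_t=j\}\ip{v_t}{z_t}^2\le\frac\kappa d\,\E\sum_t\mathbf 1\{a_t=j\}\|v_t\|^2+2T^{-2}.
\end{equation}

Let $N_j$ count the plays of $j$. Choose $j\le n$ with $\E_QN_j\le T/n$, and take $\Delta^2=nd/(800\kappa T)$. By \eqref{eq:equal}, \eqref{eq:info} and \eqref{eq:select}, we have $\mathcal I\le d/400$.

An irrelevant action exists, so the best mean reward in round $t$ is $\max\{f_{t,j},0\}$. By \eqref{eq:survive},
\[
\E\max\{f_{t,j},0\}\ge\frac{\Delta\,\E\|(I-\Pi_t)\sigma\|}{\sqrt{2\pi d}}\ge\frac{\Delta\,\E\|(I-\Pi_t)\sigma\|^2}{d\sqrt{2\pi}}\ge0.39\,\Delta.
\]
By \eqref{eq:equal}, the learner's expected reward is zero. Hence $R_T\ge0.39\,T\Delta$ for some $\sigma$.

\paragraph{Step 5: Proof of (c).}
Now use $\Pi_t=0$, so that the states are independent. Put $N=\lceil100T/M\rceil$ and define $\Delta$ by $\kappa N\Delta^2=\sqrt d/100$. Choose $j$ with $Q(N_j\ge N)\le0.01$.

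To bound $P_j(N_j\ge N)$, we may modify the learner so that it stops playing $j$ after $N$ plays. For the modified learner, \eqref{eq:info} and \eqref{eq:select} give $\mathcal I\le\sqrt d/50$. Let $\mu_t$ be the posterior mean of $\sigma$ after round $t$. The prior is a product, so Pinsker's inequality in each coordinate gives $\E\|\mu_T\|^2\le2\mathcal I$. Doob's inequality then gives $\E\max_t\|\mu_t\|^2\le8\mathcal I$. By the chain rule and \eqref{eq:select} with $v_t=\Delta\mu_{t-1}$,
\[
\KL(P_j\|Q)\le\frac{8\kappa N\Delta^2\,\mathcal I}{d}+2T^{-2}\le0.002.
\]
Thus $P_j(N_j\ge N)\le0.05$, and the original learner has $\E N_j\le N+0.05T\le0.09T$.

By Cauchy--Schwarz, its expected total reward is at most $\sqrt{0.09T\cdot T\Delta^2}=0.3\,T\Delta$. The best actions earn at least $0.39\,T\Delta$, so $R_T\ge0.09\,T\Delta$ for some $\sigma$.\hfill$\square$

\subsection{Implications}

Theorems~\ref{thm:sieve}, \ref{thm:twothirds} and~\ref{thm:hide}(a) prove \eqref{eq:main}. For $M\ge C(d^{4/3}+k)$, the required energy divided by $M$ is as follows, up to logarithmic factors.
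\begin{center}
\begin{tabular}{lcc}
\toprule
States & Discarding half & Exact recovery\\
\midrule
Fixed in advance (classical) & $d^{1/2}$ & $d^{1/2}$\\
History-dependent, categorical & $d^{2/3}$ & $d^{2/3}$\\
History-dependent, arbitrary & $d^{2/3}$ & $d$\\
\bottomrule
\end{tabular}
\end{center}

The categorical results also hold for $M=1$, where they concern a basic testing problem. Suppose that $d$ streams with means $\theta_i$ are sampled $n_i$ times each by an unknown adaptive rule, which may depend on the means. The minimax detection threshold for $\sum_in_i\theta_i^2$ is then $\widetilde\Theta(d^{2/3})$, in place of the $\sqrt d$ of the chi-square test.

For bounded $k$ and $k<M\le d^{4/3}$, Theorems~\ref{thm:regret} and~\ref{thm:hide}(b) show that the minimax regret is
\[
\widetilde\Theta\Big(\sqrt{Td\min\{M,d\}}\Big).
\]
For fixed states, $k=1$ and $M\ge\sqrt d$, the remark after Theorem~\ref{thm:regret} and Theorem~\ref{thm:hide}(c) give $\widetilde\Theta(d^{1/4}\sqrt{MT})$ instead. At $M=d$, dependence on the past therefore raises the minimax regret from $d^{3/4}\sqrt T$ to $d\sqrt T$.

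\section{Implications for Agentic LLM Systems and Broader Discussion}

\subsection{What the theory explains}

\paragraph{Why random tool calls do not restore the classical rate.}
Both discovery lower bounds hold under perfectly uniform coverage. Their cause is the feedback from rewards to later states.

\paragraph{Why a shortlist is cheaper than an exact answer.}
A state has $d$ coordinates, so it can be orthogonal to the evidence about order $d$ tools at once. Lemma~\ref{lem:crowd} limits the effect of the states on a much longer list. Stratified sampling exploits this by spending extra calls on the few tools whose residuals are large.

\subsection{Limitations}

We do not determine $\En^\star(m)$ for $d\ll m\ll d^{4/3}$, where our upper bound is $\widetilde O(Md^2/m)$. For $M>d^{4/3}$, the regret bounds differ by a factor of at most $d^{1/12}$, apart from logarithms. Theorem~\ref{thm:twothirds} does not close this gap, because it concerns uniform logging and a learner may concentrate on a few actions at a time. We also do not claim that the dependence on $k$ in Theorem~\ref{thm:regret} is optimal.

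\section{Conclusion}

When states depend on the past, the $\sqrt d$ rate for testing an action no longer holds. Pruning a large library from a uniformly randomized log costs $d^{2/3}$ per action, and exact recovery costs $d$. One greedy algorithm attains both rates up to logarithmic factors. It also turns action sparsity into a polynomial improvement in regret, with no assumption on how the states are generated.

\end{document}
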